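# Time–space tradeoffs for finding the real and complex roots of well-conditioned polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a polynomial of degree $d$ with hyperbolic or elliptic condition number at most $2^\tau$, its roots can be found in time quasi-linear in $d$. We determine how much memory this speed requires when $C_0\log d\le\tau\le d$, for algorithms that read bit-stream coefficients, keep $S$ bits of memory and print on a write-only tape. Let $W=\tau$ for the real roots in $[0,1]$. For the complex roots in the unit disk, let $W=\sqrt{d\tau}$ in the elliptic case and $W=d$ in the hyperbolic case. For $\tau\le S\le\delta_0W\tau$, isolating the roots takes time $\Omega(dW\tau^2/(S\log^2d))$, even with randomization. Here $C_0$ and $\delta_0$ are absolute constants. For $\tau^2\le S\le W\tau$, we give an algorithm that meets this bound up to polylogarithmic factors in time and memory.

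The obstruction persists for random polynomials. With independent Gaussian coefficients and $\log d\le S\le\delta d$ for a small constant $\delta$, isolating the complex roots takes $\Omega(d^2/S)$ coefficient reads in the hyperbolic case and $\Omega(d^{3/2}/S)$ in the elliptic case.

## 1 Introduction

The time needed to find the roots of a polynomial $p$ of degree $d$ has been studied far more than the memory. The methods of [2, 12], based on subdivision and on factorization, have bit complexity bounds at least quadratic in $d$.

For well-conditioned polynomials, Moroz [8] obtained a bound quasi-linear in $d\log^2\kappa$, where $\kappa$ is the hyperbolic or the elliptic condition number. His algorithms replace $p$ by a piecewise polynomial of small degree. The bound was later made quasi-linear in $d\log\kappa$ for the hyperbolic weights [9], and extended to floating-point coefficients [7]. For complex roots, these methods gain their speed by evaluating $p$ at many points at once, and they store the results. Evaluating $p$ at one point after another takes almost no memory, but it takes quadratic time. The parallel algorithm of Neff [11] also leads to small memory, with a much larger running time.

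The known lower bounds do not say whether both savings can be had together. They count the bits that must be read or written [13, Section 8], or the arithmetic operations needed to refine one root [14].

Tradeoffs between time and memory were proved by Borodin and Cook for sorting [4], and by Yesha [18] and Abrahamson [1] for the Fourier transform and other algebraic problems. We use their method of cutting a computation into short segments. Their bounds concern exact outputs, whereas a root isolator may choose among many correct answers. To our knowledge, no such tradeoff was known for root-finding.

### Contribution

The four problems of [8] have the same time bound there. We show that they have three different memory requirements. Write
$$p(x)=\sum_{k=0}^dc_kw_kx^k,\qquad v(z)=\Big(\sum_{k=0}^dw_k^2|z|^{2k}\Big)^{1/2},$$
where $w_k=1$ in the *hyperbolic* case and $w_k=\binom dk^{1/2}$ in the *elliptic* case. The coefficients lie in $\mathbb K=\mathbb R$ or $\mathbb C$. The domain $X$ is $[0,1]$ in the first case and the closed unit disk in the second.

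**Definition 1.** Let
$$\kappa(p)=\max_{z\in X}\frac{\|c\|_2\,v(z)}{|p(z)|+|p'(z)|}.$$
We denote by $\mathcal P(d,\tau)$ the set of $p$ with $\kappa(p)\le2^\tau$ and $2^{-\tau}\le\|c\|_2\le2^\tau$.

In all four cases, $\kappa$ agrees with the condition number of [8] up to a factor $d^{O(1)}$ (Section 2.2).

The coefficients are bit-streams. A request $(k,b)$ costs $b\ge1$ units of time and returns a dyadic number within $2^{-b}$ of $c_k$. A repeated request gets the same answer, and the algorithm must work for every valid choice of answers. It prints each item in one piece, on a tape that it cannot read. Everything else counts as memory.

In the lower bounds, computation and randomness are free. We assume only that the algorithm is in one of $2^S$ states between two requests. Its behavior may depend on the number of requests already made.

**Definition 2.** An algorithm *isolates* the roots if it prints disjoint closed disks (intervals if $\mathbb K=\mathbb R$) that cover the roots in $X$, each containing exactly one root. It *locates* the roots if it prints at most $d^2$ circles centered in $\mathbb K$, such that each root $\zeta\in X$ is within $\operatorname{sep}(\zeta)$ of one of these circles. Here $\operatorname{sep}(\zeta)$ is the distance to the nearest other root in $\mathbb K$, and a point counts as a circle of radius zero.

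The boundaries of isolating disks locate the roots. So do approximations with errors below the separation, such as the approximate zeros computed in [8] and those that satisfy Smale's $\gamma$-criterion [3, Chapter 8].

| Domain | Type | $W$ | Threshold $W\tau$ | Product $dW\tau^2$ |
|---|---|---|---|---|
| $[0,1]$ | both | $\tau$ | $\tau^2$ | $d\tau^3$ |
| unit disk | elliptic | $\sqrt{d\tau}$ | $d^{1/2}\tau^{3/2}$ | $d^{3/2}\tau^{5/2}$ |
| unit disk | hyperbolic | $d$ | $d\tau$ | $d^2\tau^2$ |

*Table 1. The parameter $W$, the memory needed for time $\widetilde O(d\tau)$, and the product of time and memory, up to polylogarithmic factors.*

**Theorem 1.** *There are constants $C_0,\delta_0>0$ such that the following holds for large $d$. Let $C_0\log d\le\tau\le d$ and $\tau\le S\le\delta_0W\tau$. If a randomized algorithm with time $T$ and memory $S$ locates the roots of every $p\in\mathcal P(d,\tau)$ with probability at least $2/3$, then*
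$$TS\ge\delta_0\,\frac{dW\tau^2}{\log^2d}.$$

**Theorem 2.** *Let $C_0\log d\le\tau\le d$ and $\tau^2\le S\le W\tau$. A deterministic algorithm, given $\tau$ and $S$, isolates the roots of every $p\in\mathcal P(d,\tau)$ with $\widetilde O(dW\tau^2/S)$ bit operations and $\widetilde O(S)$ bits of memory.*

The hard polynomials for Theorem 1 have pairs of close roots. The next theorem shows that the dependence on $d$ also holds for the random polynomials that motivate [8], even for very coarse approximations.

**Theorem 3.** *Let the $c_k$ be independent standard Gaussian variables, all real or all complex. Let $\sigma=d$ in the hyperbolic case and $\sigma=\lfloor\sqrt d\rfloor$ in the elliptic case. Fix $R\ge1$ and one of the following tasks:*

1. *isolate the complex roots in the unit disk;*
2. *print at most $Rd$ points, each within $R/\sigma$ of a root, such that each root in the unit disk is within $R/\sigma$ of one of them.*

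*There is $\delta=\delta(R)>0$ such that, for large $d$ and $\log d\le S\le\delta d$, any algorithm with memory $S$ and at most $T$ requests that succeeds with probability at least $2/3$ satisfies $TS\ge\delta d\sigma$. This holds even if each request returns a coefficient exactly.*

Complex Gaussian polynomials belong to $\mathcal P(d,O(\log d))$ with high probability, by Lemma 2. For them, Theorems 2 and 3 show that the best time with a large enough polylogarithmic memory is $d^2$ in the hyperbolic case and $d^{3/2}$ in the elliptic case, up to polylogarithmic factors.

The idea behind Theorem 1 is to hide $\Omega(\tau)$ random bits in the position of each pair of close roots, in such a way that a small set of coefficients reveals almost nothing about them. This is a numerical analogue of secret sharing [15] with many secrets [5]. For Theorem 2, we compute the piecewise approximation of [8] on one tile of $X$ at a time. For Theorem 3, we show that the unread coefficients can remove all the roots from a disk, and can do so almost independently in different disks.

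Section 2 gathers estimates on the weights. Sections 3, 4 and 5 prove the three theorems, and Section 6 lists open questions.

## 2 Preliminaries

### 2.1 Notations

Logarithms are in base 2, the degree $d$ is large, and $\widetilde O$ hides powers of $\log d$. The letters $C$ and $\delta$ denote large and small positive constants, which may change from line to line. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $D(\gamma,\rho)$ for a closed disk. The 1-norm of a polynomial is the sum of the moduli of its coefficients. A standard complex Gaussian variable has independent standard real and imaginary parts.

We define a probability distribution on $\{0,\dots,d\}$ by
$$\pi_z(k)=w_k^2|z|^{2k}/v(z)^2.$$
In the elliptic case it is binomial, with mean $m(z)=d|z|^2/(1+|z|^2)$.

### 2.2 Bounds on the weights

**Lemma 1.** *We have $|p^{(j)}(z)|\le d^j\|c\|v(z)$ and $v(z')\le e^{d|z-z'|}v(z)$. In particular, $(|p|+|p'|)/v$ is $4d^2\|c\|$-Lipschitz. In the elliptic case, for $1/2\le|z|\le1$ and $0\le k\le d$,*
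$$\frac\delta{\sqrt d}\,e^{-C(k-m(z))^2/d}\le\pi_z(k)\le\frac C{\sqrt d}\,e^{-(k-m(z))^2/d}.\tag{1}$$

*Proof.* Since $kw_k\le dw_{k-1}$, the vector $V(z)=(w_kz^k)_k$ satisfies $\|V^{(j)}(z)\|\le d^j\|V(z)\|$. This gives the first three claims.

For (1), let $x=m(z)/d\in[1/5,1/2]$. The relative entropy $J$ of $k/d$ with respect to $x$ lies between $2(k/d-x)^2$ and $(k/d-x)^2/(x(1-x))$. By Stirling's formula, $\delta d^{-1/2}e^{-dJ}\le\pi_z(k)\le e^{-dJ}$. The upper bound gains a factor $Cd^{-1/2}$ when $d/10\le k\le9d/10$. For the other $k$, this factor is supplied by $e^{-dJ/2}$. ∎

We can now compare $\kappa$ with the condition numbers of [8]. The hyperbolic one is $\max_X\|c\|_1/\max(|p|,|p'|/d)$, and $1\le v\le\sqrt{d+1}$ on $X$. The elliptic one is the maximum of $\|c\|/\max(|f|,|f'|/\sqrt d)$ for $f(t)=\cos^d(t)\,p(\tan t)$, and also over rotations of $p$ in the complex case. At $x=\tan t$ we have $f=p/v$ and $f'=((1+x^2)p'-dxp)/v$. So both agree with $\kappa$ up to a factor $d^{O(1)}$.

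### 2.3 Condition number of a perturbed polynomial

**Lemma 2.** *Let $c=c'+\varepsilon g$, where $c'$ is fixed, $g$ is a standard Gaussian vector of $\mathbb K^{d+1}$ and $0<\varepsilon\le1$. For $A\ge1$, the probability that $\|c\|\le A$ and $\kappa(p)>d^4A^2/\varepsilon^2$ is $O(1/d)$.*

*Proof.* Let $t=\varepsilon^2/(d^4A)$ and $\beta=\dim_{\mathbb R}\mathbb K$. On this event, $(|p|+|p'|)/v\le t$ somewhere in $X$. By Lemma 1, this function is then at most $2t$ at some point of a fixed net of size $(Cd^2A/t)^\beta$.

At a fixed $z\in X$, the Gram determinant of the linear forms $p(z)/v(z)$ and $p'(z)/v(z)$ is at least $(d+1)^{-2}$. In the hyperbolic case, this follows from the minor on $c_0,c_1$. In the elliptic case, the determinant equals $d/(1+|z|^2)^2$. Hence both forms have modulus at most $2t$ with probability at most $(Cdt^2/\varepsilon^2)^\beta$. The union bound gives $(C/d)^\beta$. ∎

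## 3 Worst case

We first show that $p$, $p'$ and $p''$ can be prescribed at many points, even when a large and arbitrary set of coefficients must be zero.

### 3.1 Bounds on exponential sums

The first lemma is a discrete inequality of Turán's type (see [10]). It handles points on a common ray.

**Lemma 3.** *There is an integer constant $C_1\ge2$ with the following property. Let $N=C_1n$, and let $t_1,\dots,t_N\in[0,1]$ be at mutual distances at least $1/(8N)$. Then every function $f(t)=\sum_{j=1}^n\sum_{a=0}^2\alpha_{ja}t^ae^{-jt}$ satisfies*
$$\max|\alpha_{ja}|\le2^{Cn}\max_i|f(t_i)|.$$

*Proof.* Let $\theta=1/(3n)$ and $y_j=e^{-j\theta}$, so that $|y_j-y_{j'}|\ge|j-j'|/(5n)$. The Lagrange polynomial $L_j$ for these nodes has 1-norm at most $(10n)^{n-1}/((j-1)!(n-j)!)\le C^n$.

Fix $(j,a)$. Multiplying $L_j^3$ by a suitable quadratic gives a polynomial $Q=\sum_{i<3n}Q_iy^i$ such that $(y\,d/dy)^{a'}Q(y_{j'})$ is $1$ for $(j',a')=(j,a)$ and is $0$ for all other pairs with $a'\le2$. The coefficients of the quadratic are fixed polynomials in $y_j^{\pm1}$, $L_j'(y_j)$ and $L_j''(y_j)$, so $\|Q\|_1\le C^n$. Since $\sum_iQ_if(i\theta)=\theta^a\alpha_{ja}$, there is an absolute constant $C_2$ such that
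$$\max|\alpha_{ja}|\le C_2^n\sup_{[0,1]}|f|.\tag{2}$$

Now interpolate $f$ at $t_1,\dots,t_N$ by a polynomial. On $[0,1]$, the error is at most
$$\frac{\sup|f^{(N)}|}{N!}\le\frac{6n(2n)^N}{N!}\max|\alpha_{ja}|\le6n\Big(\frac{2e}{C_1}\Big)^{C_1n}\max|\alpha_{ja}|.$$
For $C_1$ large, (2) shows that this is at most $\frac12\sup|f|$. The interpolant is bounded by $\max_i|f(t_i)|$ times $\sum_i(8N)^{N-1}/((i-1)!(N-i)!)\le C^N$. Thus $\sup|f|\le2C^N\max_i|f(t_i)|$, and (2) concludes the proof. ∎

For points on a common circle, we use a theorem of Guédon, Mendelson, Pajor and Tomczak-Jaegermann [6, Theorem 3], which extends results of Bourgain and Talagrand [17]. It states that among $M\ge20$ orthonormal functions bounded by 1, one can select at least $M/2$ on whose complex span
$$\|F\|_{L^2}\le C\sqrt{\log M}\,(\log\log M)^{5/2}\,\|F\|_{L^1}.$$

**Lemma 4.** *For $1\le M\le d$, there is a set $\Theta$ of at least $M/2$ of the $M$-th roots of unity with the following property. If $F(l)=\sum_{\omega\in\Theta}a_\omega\omega^l$, and $Y\subset\mathbb Z/M\mathbb Z$ has at most $M/(4\log^2d)$ elements, then*
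$$\max_{l\notin Y}|F(l)|\ge\frac{\max|a_\omega|}{2\log d}.$$

*Proof.* Give $\mathbb Z/M\mathbb Z$ the uniform probability measure. The theorem above provides $\Theta$ such that $\|F\|_{L^2}\le\log d\,\|F\|_{L^1}$. For $M<20$, this holds with all the roots of unity. By the Cauchy–Schwarz inequality, $Y$ contributes at most $\|F\|_{L^2}/(2\log d)$ to $\|F\|_{L^1}$, so its complement contributes at least that much. Finally, $\|F\|_{L^2}\ge\max|a_\omega|$. ∎

### 3.2 Interpolation with missing coefficients

Let $n$ be an integer with $\log d\le n\le d/C$, for a large constant $C$. Let $\ell=d$ in the hyperbolic case and $\ell=\lceil\sqrt{dn}\rceil$ in the elliptic case. With $N=C_1n$, we then have $\ell\ge4N$. Let $M=1$ if $\mathbb K=\mathbb R$ and $M=\lfloor\ell/(4N)\rfloor$ if $\mathbb K=\mathbb C$, and take $\Theta$ from Lemma 4.

A *window* is an interval $[k_0,k_0+\ell)$ of indices, together with a radius $r$.

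- In the hyperbolic case there is one window, with $k_0=0$ and $r=1$.
- In the elliptic case, $k_0$ runs through a maximal progression of integers in $[d/4,d/3]$ with difference $A\ell$, and $r$ is defined by $m(r)=k_0$. The integer constant $A$ is chosen in the proof below.

The *sites* of a window are the points $re^{-j/\ell}\omega$ with $1\le j\le n$ and $\omega\in\Theta$. Let $\Xi$ be the set of all sites. They lie in $X$ and have moduli in $[1/2,\,1-1/(2d)]$. Moreover $|\Xi|\le d$, and
$$|\Xi|\ge\delta d\ \text{ if }\mathbb K=\mathbb C,\qquad|\Xi|\ge\delta nd/\ell\ \text{ if }\mathbb K=\mathbb R.\tag{3}$$
Finally, let $q=\lfloor\ell/(16\log^2d)\rfloor$, and define a linear map $E_0$ by
$$E_0c=\big(p^{(a)}(z)/v(z)\big)_{z\in\Xi,\ 0\le a\le2}.$$

**Lemma 5.** *For every set $H$ of at most $q$ indices, $E_0$ has a right inverse $G_H$ of norm at most $2^{Cn}$, such that all vectors in the range of $G_H$ vanish on $H$.*

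*Proof.* At each site, replace $p^{(a)}$ by $\ell^{-a}(z\,d/dz-k_0)^ap$, where $k_0$ comes from the window of that site. This is an invertible triangular transformation of norm $O(d^2)$. The new matrix has entries
$$\Big(\frac{k-k_0}\ell\Big)^a\,\frac{w_kz^k}{v(z)}.$$
Let $y$ be a combination of its rows with coefficients $\alpha_{z,a}$, where $\max|\alpha_{z,a}|=1$. It suffices to find $k\notin H$ with $|y_k|\ge2^{-Cn}$. Indeed, the columns of $E_0$ outside $H$ then form a surjective matrix with least singular value at least $2^{-Cn}d^{-O(1)}$. We take its pseudo-inverse, and use $n\ge\log d$.

Consider a window containing a site with $|\alpha_{z,a}|=1$. For $k=k_0+\ell t$ in this window, its own sites contribute to $y_k$ the amount
$$\sqrt{\pi_r(k)}\sum_{j,a}\gamma_jF_{ja}(k)\,t^ae^{-jt},\tag{4}$$
where
$$F_{ja}(k)=\sum_{\omega\in\Theta}\alpha_{re^{-j/\ell}\omega,\,a}\,\omega^k,\qquad\gamma_j=\Big(\frac{\pi_{re^{-j/\ell}}(k_0)}{\pi_r(k_0)}\Big)^{1/2}.$$
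Both $\pi_r(k)$ and $\gamma_j$ are at least $2^{-Cn}$. This is immediate in the hyperbolic case. In the elliptic case it follows from (1), since $|m(re^{-j/\ell})-k_0|\le dn/(2\ell)\le\ell$.

Call a class modulo $M$ *bad* if more than $\ell/(4M)$ of its elements are in $H$. There are at most $4Mq/\ell\le M/(4\log^2d)$ bad classes. By Lemma 4, there is a class that is not bad on which some $|F_{ja}|$ is at least $1/(2\log d)$.

This class has at least $\ell/(4M)$ elements in the window and outside $H$. Taking one out of every $\lfloor\ell/(4MN)\rfloor$ of them gives $N$ indices at mutual distances at least $\ell/(8N)$. All the $F_{ja}$ are constant on these indices. By Lemma 3, the modulus of (4) is at least $2^{-Cn}$ at one of them, with $C$ independent of $A$.

A site $z$ of another window satisfies $|k-m(z)|\ge(A-2)\ell$. By (1), all such sites together contribute at most $Cd^3e^{-(A-2)^2n/2}$. We choose $A$ so that this is less than half of the previous bound. ∎

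### 3.3 Polynomials with hidden roots

Let $\Gamma=2^{\tau/500}$ and $\eta=\Gamma^{-31}$. Take $n=\lfloor\delta\tau\rfloor$, with $\delta$ small enough that Lemma 5 applies and gives $\|G_H\|\le\Gamma$. Then take $C_0$ large enough that $n\ge\log d$ and $\Gamma\ge d^{10}$.

For each site $z$, draw $u_z$ independently and uniformly from $\{x\in\mathbb K:|x|\le\eta\}$. Define
$$E_uc=\big(p^{(a)}(z+u_z)/v(z)\big)_{z,a},\qquad G_u=G_\emptyset(E_uG_\emptyset)^{-1},\qquad\Pi_u=I-G_uE_u.$$
Lemma 1 gives $\|E_u\|\le\Gamma$ and $\|E_u-E_0\|\le\Gamma\eta$. So the inverse exists, $E_uG_u=I$, $E_u\Pi_u=0$, and
$$\|G_u-G_0\|\le2\Gamma^3\eta,\qquad\|\Pi_u\|\le3\Gamma^2,\qquad\|\Pi_u-\Pi_0\|\le3\Gamma^4\eta.\tag{5}$$
Let $\mathbf e$ be the vector with entries $(-\eta^6/4,\,0,\,2)$ at each site. With independent standard Gaussian vectors $g,g'\in\mathbb K^{d+1}$, our random input is
$$c=G_u\mathbf e+\Gamma^{-5}\Pi_ug+\eta^7g'.$$
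The first term places two roots near each point $z+u_z$. The second hides their positions, and the third controls the condition number. Let $c^0=G_0\mathbf e$.

**Lemma 6.** *With probability $1-o(1)$, we have $\|c-c^0\|\le\Gamma^{-2}$ and $p\in\mathcal P(d,\tau)$, and for each site $z$ there are two distinct roots in $X$ within $\eta^3$ of $z+u_z$.*

*Proof.* We may assume $\|g\|,\|g'\|\le d$. Since $\|\mathbf e\|\le3\sqrt d$, the bounds (5) give $\|c-c^0\|\le\Gamma^{-2}$ and $\|c\|\le\Gamma^2$. Also $\|E_uc-\mathbf e\|\le\Gamma^2\eta^7$, which implies $\|c\|\ge1/\Gamma$. By Taylor's formula and Lemma 1, uniformly for $|x|\le\eta^3$,
$$p(z+u_z+x)/v(z)=x^2-\eta^6/4+o(\eta^6).$$
Rouché's theorem gives exactly one root in each of the disks $|x\pm\eta^3/2|\le\eta^3/4$. These roots are real if $\mathbb K=\mathbb R$, by symmetry, and they lie in $X$.

Finally, apply Lemma 2 conditionally on $u$ and $g$. Outside an event of probability $O(1/d)$, we get $\kappa(p)\le d^4\Gamma^4\eta^{-14}\le\Gamma^{500}=2^\tau$. ∎

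**Lemma 7.** *Let $|H|\le q$, and let $\psi_u$ be the density of $(c_k)_{k\in H}$ for a given $u$. Then $\psi_u(x)\le2\psi_0(x)$ whenever $\|x-c^0_H\|\le1$.*

*Proof.* The density $\psi_u$ is Gaussian, with mean $(G_u\mathbf e)_H$. Up to a factor 2 in the complex case, its covariance $\Sigma_u$ is the $H\times H$ block of $\Gamma^{-10}\Pi_u\Pi_u^*+\eta^{14}I$.

For a vector $y$ supported on $H$, let $y'=y-G_HE_0y$. This vector agrees with $y$ on $H$. Also $E_0y'=0$, so $\Pi_0y'=y'$. Therefore
$$\|y\|^2=\langle y,y'\rangle=\langle\Pi_0^*y,y'\rangle\le(1+\Gamma^2)\,\|\Pi_0^*y\|\,\|y\|.$$
It follows that $\Sigma_0\succeq2\Gamma^{-15}I$. By (5), $\|\Sigma_u-\Sigma_0\|\le\eta$, and the means differ by at most $\Gamma^4\eta$. In particular $\|\Sigma_u^{-1}\|\le\Gamma^{15}$.

From $\psi_0$ to $\psi_u$, the logarithm of the determinant thus changes by $O(d\Gamma^{15}\eta)$. The quadratic form at $x$ changes by $O(\Gamma^{30}\eta+\Gamma^{19}\eta)$. Both changes are $O(1/\Gamma)$. ∎

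### 3.4 Complexity to locate the roots

Call a request $(k,b)$ *shallow* if $2^b\le\Gamma$, and *deep* otherwise. We answer a shallow request by a fixed approximation of $c^0_k$ with error at most $2^{-b-1}$. This answer is valid on the event of Lemma 6. We answer a deep request by rounding $c_k$. Each deep request costs more than $\tau/500$.

Consider a deterministic algorithm. A *segment* starts from a given state and a given number of past requests. It runs until it has made $q$ deep requests or the algorithm stops. It *hits* a site $z$ if one of the first $d^2$ circles that it prints passes within $3\eta^3$ of $z+u_z$.

**Lemma 8.** *For a fixed start, the probability that $\|c-c^0\|\le1$ and that the segment hits at least $s$ sites is at most $2\eta^s$.*

*Proof.* The shallow answers are constant, so the segment is a decision tree in the deep answers. Each leaf prints a fixed list. It is reached exactly when $(c_k)_{k\in H}$ lies in a certain set, where $H$ depends on the leaf and $|H|\le q$.

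A fixed circle passes within $3\eta^3$ of $z+u_z$ with probability at most $C\eta^2$. The $u_z$ are independent, so the list of a fixed leaf hits at least $s$ sites with probability at most $(d\cdot Cd^2\eta^2)^s\le\eta^s$.

By Lemma 7, for every $u$, the probability of reaching this leaf with $\|c-c^0\|\le1$ is at most twice the probability of reaching it when $u=0$. The latter probabilities sum to at most 1 over the leaves. ∎

*Proof of Theorem 1.* We may assume $T\le d^3$, so there are at most $2^{2S}$ starts. Fix the random choices of the algorithm so that, with probability at least $1/2$, it succeeds and the event of Lemma 6 holds.

Let $s=\lceil50S/\tau\rceil$, so that $\eta^s\le2^{-3S}$. By Lemma 8 and a union bound over the starts, there is such a successful input on which every segment hits fewer than $s$ sites.

The two roots near $z+u_z$ have separation at most $2\eta^3$, so the whole run hits every site. It therefore consists of at least $|\Xi|/s$ consecutive segments, and
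$$T\ge\Big(\frac{|\Xi|}s-1\Big)\frac{q\tau}{500}.$$
In all four cases, (3) gives $|\Xi|\ge\delta W$ and $|\Xi|\ell\ge\delta dW$. Since $s\le51S/\tau$, the first inequality gives $|\Xi|/s\ge2$ when $\delta_0$ is small. The second then gives the theorem. ∎

## 4 Matching algorithm

Let $\lambda=2^{-\tau}$ and $B=S/\tau$. Let $L=d$ in the hyperbolic case and $L=\sqrt{d\tau}$ in the elliptic case. We use two known results.

- **Evaluation** [7, Theorem 1.1]. Let $f$ have degree at most $B$, let $b=\Theta(\tau)$, and use floating-point numbers with exponents of $O(\log d)$ bits. One can evaluate $f$ at $B$ points $z$, with errors at most $2^{-b}\sum|f_k||z|^k$, in $\widetilde O(B\tau)$ bit operations.
- **Factorization** ([12, Theorem 2.1.1], [9, Remark 8]). Let $h$ have degree $O(\tau)$ and roots of modulus $O(1)$, and let $b=O(\tau)$. One can compute a product $\tilde h$ of linear factors with $\|h-\tilde h\|_1\le2^{-b}\|h\|_1$ in $\widetilde O(\tau^2)$ bit operations.

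The memory used by each procedure is bounded by its running time.

### 4.1 Piecewise polynomials over tiles

For $\gamma\in X$, define a radius $\rho$ and a function $F_\gamma$ by
$$\begin{aligned}\rho&=\tfrac18\max(1-|\gamma|,\ \tau/d),&F_\gamma(z)&=p(z)&&\text{(hyperbolic)},\\ \rho&=\tfrac18\sqrt{\tau/d},&F_\gamma(z)&=p(z)\,v(\gamma)/(1+\bar\gamma z)^d&&\text{(elliptic)}.\end{aligned}$$
We round $\rho$ down to a power of two. On $D(\gamma,2\rho)$, the function $F_\gamma$ is analytic, has the same zeros as $p$, and satisfies
$$|p|/v\le|F_\gamma|\le2^{O(\tau)}|p|/v\le2^{O(\tau)}.\tag{6}$$
In the hyperbolic case, this holds because $1\le v\le2^{O(\tau)}$ there. In the elliptic case, it follows from $|1+\bar\gamma z|\ge3/4$ and the identity $(1+|z|^2)(1+|\gamma|^2)=|1+\bar\gamma z|^2+|z-\gamma|^2$.

Interpolate $F_\gamma(\gamma+\rho x)$ at the $P$-th roots of unity, where $P=\lceil C\tau\rceil$. By (6) and Cauchy's estimate, the $k$-th coefficient of the interpolant is at most $2^{O(\tau)-k}$, and the error on $|x|\le1$ is at most $2^{O(\tau)-P}$. Add the term $\lambda^{13}x^P$. For $C$ large, Fujiwara's bound shows that the resulting polynomial $h$ has roots of modulus $O(1)$, as in [9].

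We can thus factor $h$. From values known to $O(\tau)$ bits, and in $\widetilde O(\tau^2)$ operations, we obtain the zeros of a polynomial $\tilde h_\gamma(z)$ such that
$$|F_\gamma-\tilde h_\gamma|\le\lambda^{11}\le\lambda^{10}\|c\|\quad\text{on }D(\gamma,\rho).\tag{7}$$

We divide $X$ into closed *tiles* as follows.

- For $[0,1]$, we use $O(\log d)$ intervals of lengths $1/2,1/4,\dots,\Theta(\tau/d)$ in the hyperbolic case, and intervals of length $\rho$ in the elliptic case.
- For the disk in the hyperbolic case, we use $D(0,1/2)$ and $\lceil L/B\rceil$ equal sectors of the remaining ring.
- For the disk in the elliptic case, we use $D(0,\rho)$ and rings of width $\rho$, each cut into $\lceil L/B\rceil$ equal sectors.

In all cases there are $\widetilde O(dW/(LB))$ tiles. Each is covered by $O(B/\tau+\log d)$ disks $D(\gamma,\rho/2)$ centered in it. For a hyperbolic sector, this follows by using $O(1+2^iB/d)$ disks for the layer at distance about $2^{-i}\ge\tau/d$ from the unit circle.

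Disjoint tiles are at distance at least $d^{-2}$. We order the tiles from the origin outwards, so that each meets $O(1)$ earlier ones.

> **Algorithm 1.** For each tile, in order:
>
> **A. Evaluation.** Evaluate $p$ at the $\widetilde O(B)$ interpolation points of the disks covering the tile.
>
> **B. Interpolation and root-finding.** List the zeros of each $\tilde h_\gamma$ in $D(\gamma,\rho)$ that are near the tile. Use a test that accepts distances up to $\lambda^7$ and rejects distances above $2\lambda^7$.
>
> **C. Output.** Recompute the lists of Step B for the earlier tiles that meet this one. Discard each point within $2\lambda^8$ of a point in those lists or of an earlier point in the current list. For each remaining $z$, print $D(z,2\lambda^8)$. If $\mathbb K=\mathbb R$, print instead the interval of the same radius centered at $\operatorname{Re}z$.

### 4.2 Approximation properties

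**Lemma 9.** *Let $p\in\mathcal P(d,\tau)$, let $z\in\mathbb C$ be within $\lambda^4$ of $X$, and let $\nu=\|c\|v(z)$. If $|p(z)|\le\lambda^{10}\nu$, then $p$ has exactly one root in $D(z,\lambda^4)$, and this root lies in $D(z,\lambda^8)$. Moreover, $|p|\ge\lambda^9\nu/6$ on the boundary of $D(z,\lambda^8)$.*

*Proof.* Since $\kappa(p)\le1/\lambda$ and $d\le1/\lambda$, Lemma 1 gives $|p'(z)|\ge\lambda\nu/3$. It also gives $|p''|\le2\lambda^{-2}\nu$ on $D(z,\lambda^4)$. For $\lambda^8\le|x|\le\lambda^4$, we get
$$|p(z+x)-p'(z)x|\le2\lambda^2\nu|x|\le\tfrac12|p'(z)x|.$$
This gives the last claim, and Rouché's theorem gives the others. ∎

By (6) and (7), Lemma 9 applies to every point listed in Step B. So each listed point is within $\lambda^8$ of a root. Two listed points are at distance at most $2\lambda^8$ if they approximate the same root, and at least $\lambda^4/2$ otherwise. In the first case their tiles meet.

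Conversely, let $\zeta$ be a root in a tile, with $\zeta\in D(\gamma,\rho/2)$. Lemma 9 at $\zeta$ and (6) give $|F_\gamma|\ge\lambda^9\|c\|/12$ on the boundary of $D(\zeta,\lambda^8)$. By (7) and Rouché's theorem, $\tilde h_\gamma$ has a zero in this disk, and that zero is listed.

Hence each root in $X$ is printed exactly once, and the printed disks are isolating. If $\mathbb K=\mathbb R$, the conjugate of the root near a listed point $z$ also lies in $D(z,\lambda^4)$, so this root is real.

### 4.3 Complexity to evaluate $p$

**Lemma 10.** *Step A takes $\widetilde O(L\tau)$ bit operations and $\widetilde O(B\tau)$ bits of memory per tile.*

*Proof.* By (6), it suffices to compute $p(z)$ with error $2^{-b}v(z)$ for a suitable $b=O(\tau)$.

This requires only $O(L)$ consecutive coefficients, which is clear in the hyperbolic case. In the elliptic case we truncate as in [8]. By the Cauchy–Schwarz and Hoeffding inequalities, the terms with $|k-m(z)|\ge CL$ contribute at most $2e^{-C^2\tau}\|c\|v(z)$. Moreover, $m(z)$ varies by $O(d\rho)=O(L)$ over the interpolation points of a tile.

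Split these coefficients into $O(L/B)$ blocks of length at most $B$. For each block in turn, read its coefficients to $O(\tau)$ bits and evaluate it at all the points. Multiply by the appropriate power of $z$, and add the results to running sums. Since $\sum|c_k|w_k|z|^k\le\|c\|v(z)$, a working precision of $O(\tau)$ bits is enough. Each block costs $\widetilde O(B\tau)$, and its memory is reused.

The elliptic weights are generated in floating point by $w_{k+1}=w_k\sqrt{(d-k)/(k+1)}$. We store the first weight needed by the previous ring or interval, and always run forward from it. This takes $O(L)$ steps per tile, and it reproduces the same values when a tile is recomputed. ∎

*Proof of Theorem 2.* Step B costs $\widetilde O(B/\tau)\cdot\widetilde O(\tau^2)=\widetilde O(B\tau)$. Step C repeats Steps A and B a bounded number of times. Its comparisons cost $\widetilde O(B\tau)$ after sorting the points by their cells in a grid of mesh $\lambda^6$.

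The memory is therefore $\widetilde O(B\tau)=\widetilde O(S)$. The total time is $\widetilde O(dW/(LB))\cdot\widetilde O(L\tau)=\widetilde O(dW\tau^2/S)$. ∎

## 5 Random case

In this section $p$ and $\sigma$ are as in Theorem 3. Let $Z$ be the unit circle in the hyperbolic case, and the ring $1/2\le|z|\le1$ in the elliptic case. Fix a maximal subset $\Lambda\subset Z$ whose points are at mutual distances at least $1/\sigma$.

### 5.1 Bound on the number of roots

**Lemma 11.** *There are constants $R_0,\delta>0$ such that, with probability at least $0.49$, the unit disk contains $\delta d$ roots that are within $R_0/\sigma$ of $Z$ and at mutual distances at least $1/\sigma$.*

*Proof.* Let $r$ be a large constant. Choose $\Omega_r(d)$ points $\gamma\in Z$ such that the disks $D(\gamma,2r/\sigma)$ are disjoint, and are contained in $Z$ in the elliptic case. Let $\Delta$ be the mean of $\ln v$ on the boundary of $D(\gamma,r/\sigma)$, minus $\ln v(\gamma)$.

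In the elliptic case, the Laplacian of $\ln v$ is at least $d/2$ on $Z$, so $\Delta\ge r^2/8$. In the hyperbolic case, $v^2\ge\delta d/r$ on the whole boundary, and $v^2\ge(d/2)e^{r/3}$ on its outer third. Since $v(\gamma)^2=d+1$, we get $\Delta\ge r/18-O(\log r)$.

The variable $p(z)/v(z)$ is a centered planar Gaussian with total variance 1 or 2. Hence $\mathbb E\big|\ln(|p(z)|/v(z))\big|\le C$. If $D(\gamma,r/\sigma)$ contains no root, then $\ln|p|$ has the mean value property on it. By Markov's inequality this has probability at most $C/\Delta$, which is below $1/100$ for $r$ large.

So, with probability at least $0.98$, half of the disks contain a root. This settles the elliptic case. In the hyperbolic case, choose one root in each of those disks. At least half of the chosen roots lie on the same side of the unit circle. The law of the roots is invariant under $\zeta\mapsto1/\bar\zeta$, so the claim holds with probability at least $0.49$. ∎

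We now reduce both tasks to printing points of $\Lambda$. In task 2, regard each printed point as a disk of radius $R/\sigma$. Fix a large constant $R'\ge R$. Whenever the algorithm prints a disk of radius at most $R'/\sigma$ centered within $(R_0+R')/\sigma$ of $Z$, we print the point of $\Lambda$ nearest to its center. We ignore the other disks. This needs no extra request or memory.

In task 1, some roots from Lemma 11 may lie in isolating disks of radius above $R'/\sigma$. Shrink each such disk towards its root until its radius is $R'/\sigma$. The resulting disks are disjoint and lie in a region of area $O((R_0+R')d/\sigma^2)$. Their number is thus $O((R_0+R')d/R'^2)$, which is less than half the number of those roots when $R'$ is large.

Each point of $\Lambda$ accounts for a bounded number of the remaining roots. Thus there are constants $R_1,\delta_1>0$ such that, with probability at least $2/3-0.51>0.15$:

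> $(*)$ At most $Rd$ points of $\Lambda$ are printed, at least $\delta_1d$ of them are distinct, and each is within $R_1/\sigma$ of a root.

### 5.2 Local functions

From now on, constants may depend on $R$. Let $R_2=3R_1$, and set $m(z)=0$ in the hyperbolic case. For $z=|z|e^{i\theta}\in\Lambda$, define
$$f_z(x)=e^{-m(z)x/\sigma}\,\frac{p(ze^{x/\sigma})}{v(z)}=\sum_kc_k\sqrt{\pi_z(k)}\;e^{ik\theta}e^{(k-m(z))x/\sigma}.$$
Write $\|f\|_\infty$ and $\mu(f)$ for the maximum and the minimum of $|f|$ on $D(0,R_2)$. If $z$ is within $R_1/\sigma$ of a root, then $\mu(f_z)=0$.

**Lemma 12.** *There is a constant $K$ such that $\sum_{z\in\Lambda}\|f_z\|_\infty^2\le K^2\|c\|^2$ for every $c$. Moreover, $\mathbb E\|f_z\|_\infty^2\le K^2$ if $c$ is a centered real Gaussian vector with covariance at most $I$.*

*Proof.* For $|x|\le R_2+1$ and $z'=ze^{x/\sigma}$, we have
$$|e^{-m(z)x/\sigma}|^2\,\frac{v(z')^2}{v(z)^2}=\sum_k\pi_z(k)\,e^{2(k-m(z))\operatorname{Re}x/\sigma}\le C.$$
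This is immediate in the hyperbolic case and follows from (1) in the elliptic case. Hence $|f_z(x)|\le C|p(z')|/v(z')$. By subharmonicity, $\|f_z\|_\infty^2$ is at most the integral of $|f_z|^2$ over $D(0,R_2+1)$. Taking expectations gives the second claim.

As $z$ ranges over $\Lambda$, the regions covered by $z'$ have bounded overlap. They lie in the ring $Z'$ of points within $C/\sigma$ of $Z$. Therefore
$$\sum_z\|f_z\|_\infty^2\le C\sigma^2\int_{Z'}\frac{|p|^2}{v^2}=C\sigma^2\sum_k|c_k|^2\int_{Z'}\pi_z(k).$$
The last integral is $O(\sigma^{-2})$. In the hyperbolic case, both the area of $Z'$ and the integrand are $O(1/d)$. In the elliptic case, we use $\int_{\mathbb C}\pi_z(k)(1+|z|^2)^{-2}=\pi/(d+1)$. ∎

We now show that the unread coefficients make the roots unpredictable. As in lower bounds for hole probabilities [16], we empty a disk by making a zero-free function dominate. We also use Gaussian concentration: a $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2K^2)}$.

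**Lemma 13.** *For $A,\beta>0$, there is $\delta>0$ with the following property. Let $Q\subset\Lambda$ have $n$ points, and fix the values of at most $\sigma/2$ coefficients. Consider the event that $\mu(f_z)=0$ for all $z\in Q$, and $\|f_z\|_\infty\le A$ for at least $\beta n$ of them. Its conditional probability is at most $e^{-\delta n}$.*

*Proof.* Fix also all the imaginary parts, and let $g$ be the standard real Gaussian vector that remains. Write $f_z=\varphi_z+\xi_z$, where $\varphi_z$ is fixed and $\xi_z$ is linear in $g$. Let $A'=A+(K+1)\sqrt{2/\beta}$.

Suppose first that fewer than $\beta n/2$ points satisfy $\|\varphi_z\|_\infty\le A'$. The event then forces
$$\Big(\sum_{z\in Q}\|\xi_z\|_\infty^2\Big)^{1/2}\ge(K+1)\sqrt n.$$
By Lemma 12, the left side is $K$-Lipschitz in $g$ and has mean at most $K\sqrt n$. So the probability is at most $e^{-n/(2K^2)}$.

Suppose now that at least $\beta n/2$ points satisfy $\|\varphi_z\|_\infty\le A'$. We claim that $\mathbb E\mu(f_z)\ge\delta$ for each of them. The sum $\sum_{z\in Q}\mu(f_z)$ then has mean at least $\delta\beta n/2$, and it is $K\sqrt n$-Lipschitz by Lemma 12. It therefore vanishes with probability $e^{-\Omega(n)}$, as required.

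To prove the claim, note that $[m(z),m(z)+\sigma]$ contains at least $\sigma/2$ free indices. Among them there is a set $J$ of diameter at most $\sigma/(5R_2)$ with $|J|\ge\delta\sigma$. Choose $\alpha\in\{0,\pi/2\}$ such that $\sum_J\cos^2(k\theta+\alpha)\ge|J|/2$. Let $y_k=\cos(k\theta+\alpha)/\sqrt{\pi_z(k)}$ on $J$, and $y_k=0$ elsewhere.

For $k_0\in J$, the local function with coefficient vector $y$ is
$$e^{(k_0-m(z))x/\sigma}\sum_{k\in J}\cos(k\theta+\alpha)\,e^{ik\theta}e^{(k-k_0)x/\sigma}.$$
The sum has modulus at least $|J|/2$ at $x=0$. It moves by at most $(e^{1/5}-1)|J|\le|J|/4$ on $D(0,R_2)$. The factor in front has modulus at least $e^{-R_2}$. Since $\pi_z(k)\ge\delta/\sigma$ on $J$, we also have $\|y\|^2\le C\sigma|J|$. Thus the local function of the unit vector $y/\|y\|$ has $\mu\ge\delta'$, for a constant $\delta'>0$.

Write $g=g_0\,y/\|y\|+g^\perp$, where $g_0$ is standard normal and independent of $g^\perp$. By Lemma 12, the local function of $g^\perp$ has norm at most $2K$ with probability at least $3/4$. Independently, $\delta'g_0\ge A'+2K+1$ with a constant positive probability. When both events hold, $\mu(f_z)\ge1$. This proves the claim. ∎

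### 5.3 Complexity to find the roots

*Proof of Theorem 3.* We may assume $T\le d^2$. Fix the random choices of the algorithm so that $(*)$ has probability at least $0.15$.

With probability $1-o(1)$ we have $\|c\|^2\le3d$. By Lemma 12, there is then a constant $A$ such that all but $\delta_1d/2$ points of $\Lambda$ satisfy $\|f_z\|_\infty\le A$. Call the points satisfying this bound *tame*, and let $\beta=\delta_1/(4R)$.

Cut the run into segments of $\lfloor\sigma/2\rfloor$ requests. There are at most $2^{3S}$ possible starts. For a fixed start, the answers received determine the set $Q$ printed by the segment. Given these answers, the other coefficients are still independent standard Gaussians.

Apply Lemma 13 and a union bound over the starts. For a large constant $C$, with probability $1-o(1)$, no segment prints a set $Q$ of size at least $CS$ whose points are all within $R_1/\sigma$ of a root and include $\beta|Q|$ tame points.

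Take an input for which all these events and $(*)$ hold. The run prints at least $\delta_1d/2$ distinct tame points. The segments in which the tame fraction is below $\beta$ account for at most $\beta Rd=\delta_1d/4$ of them. Each other segment accounts for fewer than $CS$. Hence
$$T\ge\Big(\frac{\delta_1d}{4CS}-1\Big)\Big\lfloor\frac\sigma2\Big\rfloor,$$
which proves the theorem when $S\le\delta d$ and $\delta$ is small. ∎

## 6 Extensions and open questions

### 6.1 Smaller memory

Theorem 1 holds for $S\ge\tau$. Theorem 2 needs $S\ge\tau^2$, because it stores a polynomial of degree $\Theta(\tau)$ with coefficients of $\Theta(\tau)$ bits. We do not know whether the lower bound is attained between these two values.

### 6.2 Other outputs

Both lower bounds use a long output that says where the roots are. They do not apply to counting the roots or to estimating $\kappa$. Nor do they apply to lists of distant starting points whose Newton sequences happen to converge. It would be interesting to know the memory needed for these tasks in quasi-linear time.

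### 6.3 Other weights and polynomial systems

For complex roots, $W$ is the number of coefficients that matter on a typical circle of roots at precision $2^{-\tau}$. This suggests that the flat polynomials of [8] have the same tradeoff as the elliptic ones. We have not proved this, and we leave open the corresponding question for systems in several variables.

## References

[1] K. Abrahamson. Time-space tradeoffs for algebraic problems on general sequential machines. *J. Comput. System Sci.* 43, 1991.

[2] R. Becker, M. Sagraloff, V. Sharma, C. Yap. A near-optimal subdivision algorithm for complex root isolation based on the Pellet test and Newton iteration. *J. Symbolic Comput.* 86, 2018.

[3] L. Blum, F. Cucker, M. Shub, S. Smale. *Complexity and Real Computation.* Springer, 1998.

[4] A. Borodin, S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Comput.* 11, 1982.

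[5] M. Franklin, M. Yung. Communication complexity of secure computation. STOC 1992.

[6] O. Guédon, S. Mendelson, A. Pajor, N. Tomczak-Jaegermann. Majorizing measures and proportional subsets of bounded orthonormal systems. *Rev. Mat. Iberoam.* 24, 2008. arXiv:0801.3556.

[7] R. Imbach, G. Moroz. Fast evaluation and root finding for polynomials with floating-point coefficients. ISSAC 2023. arXiv:2302.06244.

[8] G. Moroz. Fast real and complex root-finding methods for well-conditioned polynomials. arXiv:2102.04180, 2021.

[9] G. Moroz. New data structure for univariate polynomial approximation and applications to root isolation, numerical multipoint evaluation, and other problems. FOCS 2021. arXiv:2106.02505.

[10] F. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz* 5, 1993.

[11] C. A. Neff. Specified precision polynomial root isolation is in NC. *J. Comput. System Sci.* 48, 1994.

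[12] V. Y. Pan. Univariate polynomials: nearly optimal algorithms for numerical factorization and root-finding. *J. Symbolic Comput.* 33, 2002.

[13] V. Y. Pan. Polynomial root-finding and algebraic eigenvalue problem. arXiv:1805.12042.

[14] J. Renegar. On the worst-case arithmetic complexity of approximating zeros of polynomials. *J. Complexity* 3, 1987.

[15] A. Shamir. How to share a secret. *Comm. ACM* 22, 1979.

[16] M. Sodin, B. Tsirelson. Random complex zeroes, III. Decay of the hole probability. *Israel J. Math.* 147, 2005.

[17] M. Talagrand. Selecting a proportion of characters. *Israel J. Math.* 108, 1998.

[18] Y. Yesha. Time-space tradeoffs for matrix multiplication and the discrete Fourier transform on any general sequential random-access computer. *J. Comput. System Sci.* 29, 1984.
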